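# Exact Counting with Linear Attention: A Quadratic Cost in the Sequence Length for Narrow Feed-Forward Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer block can count tokens by comparing them in attention or by looking them up in its feed-forward layer. We determine the rate at which these two resources trade off for one block of dot-product attention without softmax or positional encodings, followed by one hidden ReLU layer. For sequences of length $L$ over $T$ tokens, and any hidden width $p\le c(L/\log L)^{3/4}$, the least embedding dimension that solves the histogram task exactly is $\Theta(\sqrt T+T/p)$ when $T\le L^2$. When $T\ge L^2$, it is $L^2\log^2T/(p+\log T)$ up to a factor $O(\log^2L)$. The lower bounds allow arbitrary real weights and assume no margin. In the same width range and for $T\ge L^2$, linear attention with any number of heads needs a state of dimension $\Omega(L^2)$, although $L$ numbers determine all the counts. The proof combines a plank argument with discrepancy theory to show that every exact narrow network contains an accurate linear counter. Larger widths remain open.

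## 1. Introduction

The histogram task asks, at each position of a sequence, how often the token at that position occurs. Behrens, Biggio and Zdeborová (2025) used it to study how a transformer block divides work between attention and the feed-forward layer. They described two strategies. *Relation-based* counting compares tokens in attention and needs one hidden neuron. *Inventory-based* counting keeps one neuron for every token of the alphabet.

The most relevant case is an alphabet larger than the embedding dimension $d$. For dot-product attention without softmax, Behrens et al. give sufficient dimensions of roughly $4L^2$ with one neuron and $L$ with $T$ neurons, provided the Welch bound is attained. These constructions need nearly orthogonal embeddings because they read the count linearly. This leaves open whether near-orthogonality is necessary, and how much dimension each additional neuron can save.

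Information arguments cannot settle this. The first $L$ power sums of the tokens determine the whole histogram, so $L$ additive statistics suffice for an unrestricted decoder. A lower bound of order $L^2$ has to show that the ReLU layer cannot exploit the discreteness of its inputs, however large or precise its weights are.

We prove such a bound for widths $p\le c(L/\log L)^{3/4}$. In this range our contributions are as follows.

- **A converse to the coherence condition.** If a network counts exactly, then for each query some linear combination of its pre-activations counts that token with interference $O(1/L)$ from every other token.
- **A quadratic state bound.** For $T\ge L^2$, one layer of linear attention needs state dimension $\Omega(L^2\log T/\log L)$, with any number of heads and any feature map.
- **The exchange rate between the two layers.** We determine the least embedding dimension of the single-head block up to a constant for $T\le L^2$, and up to $O(\log^2L)$ for all larger alphabets.
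- **A price for perfect accuracy.** For $T\ge L^2$ and $p\le\sqrt L$, exact counting needs $\Omega(L)$ times the dimension that suffices for 99% accuracy.

## 2. Background and Notation

Logarithms are natural. The letters $c,C,C_0,\dots$ denote positive absolute constants.

**Architecture.** The input is $(x_1,\dots,x_L)\in\{1,\dots,T\}^L$ with $T\ge2$, and $n_s$ is the number of occurrences of token $s$. We use the model `dot` of Behrens et al. Token $s$ has an embedding $e_s\in\mathbb R^d$, and there are no positional encodings. At a position holding the *query* token $x$, the mixed token is

$$
x'=e_x+\sum_s n_sK(x,s)\,e_s,\qquad K(x,s)=\frac{e_x^\top W_QW_K^\top e_s}{\sqrt d}.
$$

The variant `bos` also attends to a beginning-of-sequence token, which adds a vector depending only on $x$.

**Feature transformation.** The logits of the counts $1,\dots,L$ are $\mathrm{ReLU}(x'W_1+b_1)W_2+b_2$, with $p$ hidden neurons. The prediction is the argmax, with ties broken in a fixed order. All weights are arbitrary real numbers and may depend on $L$ and $T$.

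**Additive models.** Our lower bounds cover a larger class. An *additive model* of width $p$ has vectors $b_x,v_x(s)\in\mathbb R^p$ and hidden state

$$
\mathrm{ReLU}\Big(b_x+\sum_s n_s\,v_x(s)\Big).\tag{1}
$$

Its logits are affine functions of (1), and these functions may depend on $x$. Its *state dimension* $R$ is the dimension of the span of the functions $s\mapsto v_{x,i}(s)$, over all queries $x$ and neurons $i$. This is the number of independent linear statistics of the sequence that the model uses.

Both `dot` and `bos` are additive, with $R\le d\min(d,p)$. Unnormalized linear attention with several heads and arbitrary feature maps is additive as well, and $R$ is at most the number of entries in its key–value state.

A single normalized head with a positive kernel is additive with width $p+1$. To see this, multiply the pre-activations and logits by the normalizer $\sum_sn_sK(x,s)$, and keep the normalizer as an extra neuron.

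## 3. Task and Cost Measure

A model *counts exactly* if it predicts $n_x$ at every position of every sequence of length $L$. We write $d^*(L,T,p)$ for the least embedding dimension at which this is possible with $p$ neurons. All statements about $d^*$ hold for both `dot` and `bos`.

We call the width *narrow* if

$$
L\ \ge\ C_0\,p^{4/3}\log(2p),\tag{2}
$$

where $C_0$ is sufficiently large. In particular, (2) implies $L\ge100$. It holds whenever $1\le p\le c(L/\log L)^{3/4}$.

Some restriction on $p$ is unavoidable. Take $d=1$, $W_Q=W_K=1$ and algebraically independent embeddings. The mixed token $e_x(1+\sum_sn_se_s^2)$ then determines the query and the histogram, and a sufficiently wide hidden layer can memorize every answer.

## 4. Size Regimes in Exact Counting

### 4.1 Sharing the comparison between attention and neurons

We start with upper bounds, which are product codes. Give each token two labels. Attention compares the first labels, and the query's activation pattern compares the second. The two overlaps multiply, so neither layer has to separate the tokens on its own.

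**Proposition 4.1 (Factored counting).** For all $L,T\ge2$ and $p\ge1$,

$$
d^*\le C\Big(\sqrt T+\frac Tp\Big)
\qquad\text{and}\qquad
d^*\le p+C\,\frac{L^2\log^2T}{p+\log T}.
$$

For any distribution on sequences and any $\delta\in(0,1)$, dimension $C\big(\sqrt{L/\delta}+L/(\delta p)\big)$ suffices for expected per-position accuracy at least $1-\delta$.

The constructions are in Appendix A. They interpolate between relation-based and inventory-based counting.

### 4.2 Every exact narrow network contains a linear counter

In these constructions the query alone decides which neurons are active. A general network can switch neurons in response to the whole sequence. The next result shows that it must nevertheless contain the same kind of near-orthogonality.

**Theorem 4.2 (Necessity of a linear counter).** Suppose an additive model of narrow width is correct on all length-$L$ inputs whose query has count 1 or 2. Then for each token $x$ there is a function $M_x\in\operatorname{span}\{1,v_{x,1},\dots,v_{x,p}\}$ with

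$$
M_x(x)=1,\qquad |M_x(s)|\le\frac8L\quad\text{for all }s\ne x .
$$

We give the idea here and the proof in Appendices B and C. If $M_x$ does not exist, duality shows that a short signed, fractional combination of other tokens has exactly the same effect on every neuron as one copy of $x$. Two fractional histograms with different counts then have the same hidden state.

This is not yet a contradiction, because the network only has to be correct on integer histograms. We therefore add background tokens that move both fractional histograms deep into one linear region of the ReLU layer. Inside that region, discrepancy theory expresses each of them as an average of genuine inputs. One hidden state is then both an average of inputs with count 1 and an average of inputs with count 2, which no affine readout can separate.

### 4.3 The quadratic barrier and the exchange rate

The functions $M_x$ form a matrix close to the identity, and such matrices have high rank. Appendix D derives the following two bounds from this.

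**Theorem 4.3 (State dimension).** An additive model satisfying the assumptions of Theorem 4.2 has

$$
R\ \ge\ c\,\min\Big(T,\ \frac{L^2\log T}{\log L}\Big).
$$

Proposition 4.1 attains $R=O(\min(T,L^2\log T))$ with one neuron. Within the narrow range, further neurons can therefore shrink the state by at most a factor $O(\log L)$ below this. The bound already applies to deciding whether the last token has appeared before, so it also covers causal attention.

**Theorem 4.4 (Exchange rate).** Let $p$ be narrow.

1. If $T\le L^2$, then $d^*(L,T,p)=\Theta\big(\sqrt T+T/p\big)$.
2. If $T\ge L^2$ and $\Lambda=\log T/\log L$, then

$$
c\,\frac{L^2\Lambda^2}{p+\Lambda}\ \le\ d^*(L,T,p)\ \le\ C\,\frac{L^2\log^2T}{p+\log T}.
$$

Up to logarithms, the feasibility boundary in the narrow range is

$$
d\cdot\min(d,p)\approx\min(T,L^2).
$$

Doubling the number of neurons roughly halves the required embedding dimension, until the two become comparable. At $p=1$, the theorem shows that the quadratic dependence on $L$ in Behrens et al. is necessary. It also shows that the dimension keeps growing with $T$ once the Welch bound can no longer be attained.

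### 4.4 Perfect accuracy and high accuracy

Behrens et al. mark 100% accuracy and accuracy above 99% separately in their phase diagrams. These two criteria have different scaling laws.

**Corollary 4.5 (Price of exactness).** Let $L$ be large and $T\ge L^2$, and consider `dot` or `bos`.

1. For $p\le\sqrt L$, exact counting needs $d=\Omega(L^2/p)$. Accuracy 99% on any given distribution is possible with $d=O(L/p)$.
2. With no restriction on $p$, exact counting needs $\max(d,p)=\Omega\big((L/\log L)^{3/4}\big)$. Accuracy 99% is possible with $\max(d,p)=O(\sqrt L)$.

*Proof.* Combine Theorem 4.4 with Proposition 4.1. For the second claim, a width violating (2) is already $\Omega((L/\log L)^{3/4})$. ∎

## 5. Related Work

**Counting in transformers.** The histogram task comes from Weiss et al. (2021). Behrens et al. (2025) give constructions and experiments for the models studied here. Yehudai et al. (2024) use the Welch bound to limit their particular linear histogram solution, and prove further bounds under precision or Lipschitz assumptions. Shaffy et al. (2026) determine weight norms for counting over two symbols. Theorem 4.2 assumes neither a particular algorithm nor bounds on the weights.

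**State size and recall.** Information and communication arguments show that recall and copying require a number of state bits roughly linear in the length (Arora et al., 2024; Jelassi et al., 2024). Kozachinskiy (2024) handles infinite precision through VC dimension. Empirically, the recall capacity of linear attention grows about linearly with its state size (Lindqvist and Orvieto, 2026). That agrees with the high-accuracy side of Corollary 4.5. To our knowledge, the quadratic bound for exact counting with a nonlinear readout is new.

**Linear readouts.** The rank argument in Appendix D is Alon's (2009). Related quadratic bounds are known for sketches that must work on all real vectors (Nelson et al., 2014), and for linear probes of sparse features (Garg et al., 2026). Our inputs are only the integer histograms of length $L$, and our decoder is nonlinear. Theorem 4.2 supplies the reduction to the linear case.

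**Planks and discrepancy.** Lemma B.1 builds on the maximization argument of Bang (1951) and the rescaling idea of Ball (1991). A potential with derivative $\arctan$ appears in Nazarov (1998), and our choice of covariance is akin to the normalization of Forster (2002). Lemma B.2 combines Banaszczyk's (1998) theorem with the binary rounding of Lovász, Spencer and Vesztergombi (1986).

## 6. Discussion & Conclusion

**Limitations.** The results concern one mixing layer, one hidden ReLU layer and no positional encodings. They give no bound on the embedding dimension of softmax attention, whose kernel can have full rank at constant $d$. They do not address training.

We also do not reach the balanced point $d\approx p$ for large alphabets. For $T\ge L^2$, the least value of $\max(d,p)$ lies between $c(L/\log L)^{3/4}$ and $CL\log T$.

**Summary.** In the narrow range, attention dimension and feed-forward width multiply. A narrow ReLU layer can take over part of the comparison between tokens, but it cannot remove the quadratic cost of their interference.

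**Future directions.** The exponent $3/4$ comes entirely from the bound $p^{4/3}$ in Lemma B.1, where the difficulty is keeping multiplicities nonnegative. This is related to the affine plank problem for simplices (see Bakaev and Yehudayoff, 2026). A bound $p^{1+o(1)}$ there would extend our theorems to $p=L^{1-o(1)}$.

## Appendix A. Explicit Constructions

*Proof of Proposition 4.1.* Set $e_t=(\kappa_t,g_t)$. Here $\kappa_t\in\mathbb R^a$ is a unit vector, and $g_t$ has at most $p$ entries from $\{-1,0,1\}$, exactly $r\ge1$ of which equal 1. Choose $W_Q,W_K$ so that $K(x,s)=\langle\kappa_x,\kappa_s\rangle/(3L)$. For `bos`, give the extra token the zero embedding.

Neuron $i$ reads the $i$-th coordinate of the second block with bias $-1/2$. Its pre-activation is

$$
g_{x,i}-\frac12+\frac1{3L}\sum_sn_s\langle\kappa_x,\kappa_s\rangle g_{s,i}.
$$

The last term has magnitude at most $1/3$, so the neuron is active exactly when $g_{x,i}=1$. The hidden neurons therefore sum to $r/2+r\gamma/(3L)$, where

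$$
\gamma=\sum_sn_sM(x,s),\qquad
M(x,s)=\langle\kappa_x,\kappa_s\rangle\cdot\frac1r\sum_{i:\,g_{x,i}=1}g_{s,i}.
$$

We have $M(x,x)=1$. If $|M(x,s)|\le1/(2L)$ for all $s\ne x$, then $|\gamma-n_x|<1/2$. The logits $j\gamma-j^2/2$ then select $j=n_x$. It remains to choose the labels.

**First bound.** Let $q=\min(p,\lceil\sqrt T\rceil)$ and $a=\lceil T/q\rceil$. Assign to the tokens distinct pairs of one-hot vectors in $\mathbb R^a\times\mathbb R^q$. Then $M$ is the identity and $d=a+q$.

**Second bound.** By Hoeffding's inequality and a union bound, in every dimension $k$ there are $T$ sign vectors whose normalized pairwise overlaps have magnitude at most $\sqrt{6\log T/k}$. Use such vectors, normalized, for $\kappa_t$.

If $p=1$, set $r=1$ and $g_t=1$. Otherwise let $r=\lfloor p/2\rfloor$ and $g_t=(\sigma_t,-\sigma_t)$, where the $\sigma_t\in\{\pm1\}^r$ form another such family. The second factor of $M$ is then $\langle\sigma_x,\sigma_s\rangle/r$. In both cases it suffices to take

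$$
a=\big\lceil24L^2\log T\cdot\min(1,\,6\log T/r)\big\rceil,
$$

and $d\le a+p$.

**High accuracy.** Hash the alphabet independently and uniformly to $\lceil L/\delta\rceil$ symbols, and count the symbols with the first construction. A position can be wrong only if a different token in its sequence has the same hash. This has probability less than $\delta$. Averaging over the input distribution gives one hash with the stated accuracy. ∎

## Appendix B. Wide Linear Regions and Rounding

### B.1 Finding a wide region

The next lemma finds a small nonnegative background at which all neurons are jointly far from switching.

**Lemma B.1.** Let $1\le k\le p$. Given at most $p$ nonzero vectors $a_i\in\mathbb R^k$ and numbers $b_i$, there is $z\in\mathbb R_{\ge0}^k$ with

$$
\|z\|_1\le C\,p^{4/3}\sqrt{\log(2p)}
$$

such that every $\Delta_i=b_i+\langle a_i,z\rangle$ is nonzero and

$$
\sum_i\frac{a_{i,s}^2}{\Delta_i^2}\le1\qquad\text{for every coordinate }s .
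$$

*Proof.* Append the $k$ standard basis vectors, with offsets zero. This only strengthens the claim. There are now $m\le2p$ vectors, and they span $\mathbb R^k$.

**Step 1: a metric.** Minimize $\sum_i\log(a_i^\top Q^{-1}a_i)$ over positive definite matrices $Q$ with unit diagonal. Each term is bounded below because $Q\preceq kI$. As $Q$ approaches a singular matrix, $\operatorname{tr}Q^{-1}\to\infty$, so the appended terms force the objective to infinity. A minimizer therefore exists.

Multiplying a pair $(a_i,b_i)$ by a positive number changes neither the minimizer nor the claim. We may thus assume $a_i^\top Q^{-1}a_i=1$. With $u_i=Q^{-1}a_i$,

$$
\langle a_i,u_i\rangle=u_i^\top Qu_i=1.\tag{3}
$$

Stationarity gives $\sum_iu_i^\top Xu_i=0$ for every symmetric $X$ with zero diagonal. Hence

$$
\sum_iu_iu_i^\top=\operatorname{diag}(w)
$$

for some vector $w$. Its entries are positive because the $u_i$ span $\mathbb R^k$. Multiplying by $Q$ and taking the trace gives $\sum_sw_s=m$.

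Define $|h|_w^2=\sum_sh_s^2/w_s$. The matrix $\operatorname{diag}(w)^{-1/2}[u_1\cdots u_m]$ has orthonormal rows, so

$$
\Big|\sum_i\delta_iu_i\Big|_w\le\|\delta\|_2\qquad\text{for all }\delta\in\mathbb R^m.\tag{4}
$$

**Step 2: a covariance.** Maximize $\sum_i\log(a_i^\top\Gamma a_i)$ over the compact convex set of positive semidefinite $\Gamma$ with $\sum_s\Gamma_{ss}/w_s=m$. At a maximizer, all $\sigma_i=(a_i^\top\Gamma a_i)^{1/2}$ are positive. The derivative towards the feasible matrix $m\,hh^\top/|h|_w^2$ is nonpositive, which gives

$$
\sum_i\frac{\langle a_i,h\rangle^2}{\sigma_i^2}\le|h|_w^2\qquad\text{for all }h\in\mathbb R^k.\tag{5}
$$

By Cauchy–Schwarz, $\sum_s\sqrt{\Gamma_{ss}}\le m$ and $\sum_s\sqrt{w_s}\le\sqrt{km}$.

**Step 3: a random starting point.** Put

$$
\theta=k^{1/3},\qquad\tau=\sqrt{2\log(8k)},\qquad
\bar z_s=\theta\tau\sqrt{\Gamma_{ss}}+54\sqrt{mw_s/\theta}.
$$

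Draw $\xi\sim\mathcal N(0,\Gamma)$, and let $t_i=b_i+\langle a_i,\bar z+\theta\xi\rangle$. Call index $i$ *near* if $|t_i|\le18\sigma_i$.

The variable $t_i$ is Gaussian with standard deviation $\theta\sigma_i$, so $i$ is near with probability at most $18/\theta$. With probability at least $1/2$, at most $36m/\theta$ indices are near. With probability at least $3/4$, we have $|\xi_s|\le\tau\sqrt{\Gamma_{ss}}$ for all $s$. Fix a $\xi$ with both properties.

**Step 4: a correction.** Let $\varphi$ satisfy $\varphi'=\arctan$, and consider

$$
G(h)=\sum_i\Big[\varphi\big(t_i+\langle a_i,h\rangle\big)-\varphi'(t_i)\langle a_i,h\rangle\Big]-\frac14h^\top Qh .
$$

The sum grows at most linearly, so $G$ has a maximizer $h\in\mathbb R^k$. Set $z=\bar z+\theta\xi+h$. Then $\Delta_i=t_i+\langle a_i,h\rangle$.

The Hessian at the maximum satisfies

$$
\sum_i\frac{a_ia_i^\top}{1+\Delta_i^2}\preceq\frac Q2.\tag{6}
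$$

Evaluate (6) on $u_i$ and keep only the $i$-th term. By (3), this gives $\Delta_i^2\ge1$. The diagonal entries of (6) now yield

$$
\sum_i\frac{a_{i,s}^2}{\Delta_i^2}\le2\sum_i\frac{a_{i,s}^2}{1+\Delta_i^2}\le Q_{ss}=1 .
$$

**Step 5: nonnegativity and size.** The gradient of $G$ vanishes at $h$, so

$$
h=2\sum_i\delta_iu_i,\qquad\delta_i=\arctan\Delta_i-\arctan t_i .
$$

For $t\ne0$ we have $|\arctan(t+y)-\arctan t|\le2\pi|y|/|t|$. If $|y|>|t|/2$, this follows because the left side is at most $\pi$. Otherwise the derivative between $t$ and $t+y$ is at most $1/(1+t^2/4)\le1/|t|$.

Thus $|\delta_i|\le(\pi/9)|\langle a_i,h\rangle|/\sigma_i$ whenever $i$ is not near. For near indices we use $|\delta_i|\le\pi$. By (4) and (5),

$$
|h|_w^2\le4\|\delta\|_2^2\le\frac{144\pi^2m}{\theta}+\frac{4\pi^2}{81}\,|h|_w^2 .
$$

Since $4\pi^2/81<1/2$, we obtain $|h|_w\le54\sqrt{m/\theta}$. In particular $|h_s|\le54\sqrt{mw_s/\theta}$, and hence $0\le z_s\le2\bar z_s$. Finally,

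$$
\|z\|_1\le2m\big(\theta\tau+54\sqrt{k/\theta}\big)=2mk^{1/3}(\tau+54),
$$

which is the required bound. ∎

### B.2 Rounding with an exact mean

We use the following theorem of Banaszczyk (1998). For any finite family of vectors in $\mathbb R^p$ of Euclidean norm at most 1, some choice of signs gives a signed sum of $\ell_\infty$ norm at most $\beta=C_1\sqrt{\log(2p)}$.

**Lemma B.2.** Let $B$ have at most $p$ rows, and columns of Euclidean norm at most $\eta$. Every real vector $y$ is a convex combination of integer vectors $z$ satisfying

$$
\lfloor y_s\rfloor\le z_s\le\lceil y_s\rceil\quad\text{for all }s,\qquad\|B(z-y)\|_\infty\le\beta\eta .
$$

*Proof.* First suppose all entries of $y$ are multiples of $2^{-N}$, with $N\ge1$. Apply Banaszczyk's theorem to the columns at which $y$ is an odd multiple of $2^{-N}$. This gives a sign vector $\chi$, zero on the other coordinates, with $\|B\chi\|_\infty\le\beta\eta$.

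The vector $y$ is the midpoint of $y\pm2^{-N}\chi$. Both endpoints stay in the box $\prod_s[\lfloor y_s\rfloor,\lceil y_s\rceil]$, and their entries are multiples of $2^{-(N-1)}$. Repeating this step expresses $y$ as an average of integer vectors, each with error at most $\beta\eta\sum_{j=1}^N2^{-j}\le\beta\eta$.

For general $y$, take dyadic points of its box converging to $y$. The box has finitely many integer points, so the convex weights converge along a subsequence. Every point of positive limiting weight satisfies the bound. ∎

## Appendix C. Proof of Theorem 4.2

Fix $x$, and write $v=v_x$ and $\hat v(s)=(1,v(s))\in\mathbb R^{p+1}$. Consider the compact convex set

$$
P=\Big\{\sum_{s\ne x}\nu_s\hat v(s):\ \|\nu\|_1\le L/8\Big\}.
$$

If $\hat v(x)\notin P$, separation gives a linear functional $\psi$ with

$$
\psi(\hat v(x))>\frac L8\max_{s\ne x}|\psi(\hat v(s))|.
$$

Then $M_x(s)=\psi(\hat v(s))/\psi(\hat v(x))$ has the required properties. We assume $\hat v(x)\in P$ and derive a contradiction.

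**A sparse substitute for $x$.** Among representations $\hat v(x)=\sum_{s\ne x}\nu_s\hat v(s)$ of least $\ell_1$ norm, choose one with smallest support $S$. The vectors $\hat v(s)$, $s\in S$, are linearly independent. Otherwise the $\ell_1$ norm would be locally linear along a dependency, hence constant by minimality, and we could move until a coefficient vanished. Thus $1\le|S|\le p+1$.

Pick $s_0\in S$ as a filler token. If $S=\{s_0\}$, then $v(x)=v(s_0)$. Replacing one $s_0$ by $x$ would change the count from 1 to 2 without changing the hidden state, which is impossible.

Otherwise, let $A$ have columns $v(s)-v(s_0)$ for $s\in S\setminus\{s_0\}$, and restrict $\nu$ to these coordinates. The original coefficients sum to 1, so

$$
v(x)-v(s_0)=A\nu,\qquad\|\nu\|_1\le L/8 .
$$

Put $b=b_x+Lv(s_0)$. Consider a sequence with $j$ copies of $x$, with $z_s$ copies of each $s\in S\setminus\{s_0\}$, and with $s_0$ in all remaining positions. Its pre-activation at the query is

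$$
b+A(z+j\nu).\tag{7}
$$

**Choosing the background.** Let $|\nu|$ denote the entrywise absolute value. Apply Lemma B.1 to the nonzero rows of $2\beta A$, with the corresponding offsets from $b+2A|\nu|$. Call the resulting vector $z^*$, and set

$$
y=2|\nu|+2\beta z^*,\qquad\Delta=b+Ay .
$$

On the nonzero rows of $A$ we have $\Delta_i\ne0$. The matrix $B=(A_{is}/\Delta_i)$ formed from these rows has columns of norm at most $1/(2\beta)$.

**Passing to genuine sequences.** Let $j\in\{1,2\}$. The vector $y-j\nu$ is nonnegative. By Lemma B.2, it is a convex combination of nonnegative integer vectors $z$ with

$$
\big|\big(A(z+j\nu-y)\big)_i\big|\le|\Delta_i|/2\qquad\text{for every }i.\tag{8}
$$

For zero rows of $A$, (8) is trivial. Each such $z$ also satisfies

$$
j+\|z\|_1\le2+4\|\nu\|_1+2\beta\|z^*\|_1+p\le\frac L2+C\,p^{4/3}\log(2p)\le L,
$$

by (2). It therefore describes a valid sequence of length $L$ in which $x$ has count $j$.

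**The contradiction.** By (7), the pre-activations of these sequences average to $\Delta$. By (8), all of them have the same coordinatewise signs as $\Delta$. Their hidden states therefore average to $\mathrm{ReLU}(\Delta)$. This holds for both $j=1$ and $j=2$.

The logit of class 1 minus the logit of class 2 is an affine function of the hidden state. It is nonnegative on every input with count 1 and nonpositive on every input with count 2. Since ties are broken in a fixed order, one of these inequalities is always strict. The two averages cannot coincide, a contradiction. ∎

## Appendix D. Proofs of Theorems 4.3 and 4.4

Let $M$ be the $T\times T$ matrix whose rows are the functions $M_x$ of Theorem 4.2. For an integer $j\ge1$, let $N$ be its entrywise $j$-th power. Every real square matrix satisfies $|\operatorname{tr}N|\le\sqrt{\operatorname{rank}N}\,\|N\|_F$. Therefore

$$
\operatorname{rank}N\ge\frac{T}{1+T(8/L)^{2j}}.\tag{9}
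$$

The rows of $M$ lie in a function space of dimension at most $R+1$. Counting monomials of degree $j$ gives

$$
\operatorname{rank}N\le\binom{R+j}{j}.\tag{10}
$$

For `dot` and `bos`, we have $v_{x,i}(s)=K(x,s)(e_sW_1)_i$. Let $E$ be the span of the constant function and the coordinates of $s\mapsto e_s$. Let $F$ be the span of the constant function and the coordinates of $s\mapsto e_sW_1$. With $q=\min(d,p)$, these spaces have dimensions at most $d+1$ and $q+1$. Every $M_x$ is a sum of products of an element of $E$ and an element of $F$. Hence

$$
\operatorname{rank}N\le\binom{d+j}{j}\binom{q+j}{j}.\tag{11}
$$

**The case $T\le L^2$.** For $j=1$, the right side of (9) is at least $T/65$. Correctness requires $R\ge1$, so (10) gives $R\ge T/130$. Likewise, (11) gives $dq\ge T/260$. It follows that $d\ge c(\sqrt T+T/p)$.

**The case $T\ge L^2$.** Take $j=\lfloor\Lambda/2\rfloor$, so that $j\ge\max(1,\Lambda/4)$ and $L^{2j}\le T$. The right side of (9) is then at least

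$$
\tfrac12(L/8)^{2j}\ge(L^2/128)^j .
$$

Using $\binom nj\le(\mathrm en/j)^j$ in (10) and (11), and taking $j$-th roots, gives

$$
R+j\ge\frac{jL^2}{128\,\mathrm e},\qquad
(d+j)(q+j)\ge\frac{j^2L^2}{128\,\mathrm e^2}.
$$

Since $L\ge100$, the first inequality yields $R\ge cL^2\Lambda$. This completes the proof of Theorem 4.3.

The right side of the second inequality exceeds $4j^2$, so $d>j$. Consequently

$$
d\ge\frac{j^2L^2}{256\,\mathrm e^2(p+j)}\ge c\,\frac{L^2\Lambda^2}{p+\Lambda}.
$$

The upper bounds in Theorem 4.4 follow from Proposition 4.1. Its additive term $p$ is absorbed because $p\le L$. ∎

## References

- Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18.
- Arora, S., et al. (2024). Simple linear attention language models balance the recall-throughput tradeoff. *ICML*.
- Bakaev, E., and Yehudayoff, A. (2026). A note on the affine plank conjecture. arXiv:2602.20290.
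- Ball, K. (1991). The plank problem for symmetric bodies. *Inventiones Mathematicae* 104.
- Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms* 12.
- Bang, T. (1951). A solution of the "plank problem". *Proceedings of the AMS* 2.
- Behrens, F., Biggio, L., and Zdeborová, L. (2025). Counting in small transformers: the delicate interplay between attention and feed-forward layers. *ICML*. arXiv:2407.11542.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.
- Garg, N., Kleinberg, J., and Peng, K. (2026). How many features can a language model store under the linear representation hypothesis? Preprint.
- Jelassi, S., Brandfonbrener, D., Kakade, S., and Malach, E. (2024). Repeat after me: transformers are better than state space models at copying. *ICML*.
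- Kozachinskiy, A. (2024). Lower bounds on transformers with infinite precision. arXiv:2412.20195.
- Lindqvist, J., and Orvieto, A. (2026). Eliciting the recall capacity of linear attention. arXiv:2611.32969.
- Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7.
- Nazarov, F. (1998). The Bang solution of the coefficient problem. *St. Petersburg Mathematical Journal* 9.
- Nelson, J., Nguyễn, H. L., and Woodruff, D. P. (2014). On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications* 441.
- Shaffy, A., Dhakal, M., Shrestha, S., and Ross, K. W. (2026). Counting with attention and LayerNorm: norm scaling and representation geometry. arXiv:2610.16653.
- Weiss, G., Goldberg, Y., and Yahav, E. (2021). Thinking like transformers. *ICML*.
- Yehudai, G., et al. (2024). When can transformers count to $n$? arXiv:2407.15160.
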